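# Light-Load Bounds on the Sum Capacity of Binary CDMA Channels with Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the sum capacity of synchronous CDMA with binary inputs, maximized over all binary signature matrices and all independent input distributions. The noise is *i.i.d.* and has a density with finite entropy and finite third moment. In Gaussian noise, orthogonal signatures give every user the single-user capacity. We prove that for every other such noise with finite Fisher information, no signatures achieve this at any positive load. If the noise is also symmetric, we find the least possible loss as the load tends to zero, including its leading constant. For infinite Fisher information, we find a threshold in the rate at which a small Gaussian perturbation raises the noise entropy. Above it, one bit per user is attained at small positive loads; below it, this is impossible at every positive load. For triangular noise on $[-a,a]$, one bit per user is attainable at some positive load if and only if $a\le 1/\sqrt2$.

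## 1. Introduction

When a CDMA system has fewer users than chips, the signatures can be made orthogonal. In Gaussian noise this separates the users completely. In other noise the optimal receiver is nonlinear, and the nonlinearity mixes the users again. In this paper, we ask whether a better choice of signatures can remove this interference, and how much of it must remain. We first review the earlier work.

Alishahi, Marvasti, Aref and Pad [1] studied the sum capacity $C(m,n,f)$ for $n$ binary users, spreading gain $m$ and an arbitrary noise density $f$, maximized over all $\pm1$ signature matrices. They derived lower bounds from random signatures, and an upper bound under a conjecture on the optimal inputs. Extensions to other alphabets appear in [2]. These bounds are far apart when the load $\beta=n/m$ is small. For Gaussian noise, Walsh signatures settle this range, as noted in [1]. For other noise it was left open.

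More is known for random signatures. Tanaka [3] predicted the large-system mutual information in Gaussian noise, and rigorous results followed in [4], [5]. Barbier, Krzakala, Macris, Miolane and Zdeborová [6] proved the formula for general noise, and theirs is the closest result to ours. They also observed that almost exact recovery is a fixed point of their equations precisely when the Fisher information is infinite. Kabashima [7] gave replica predictions for rotationally invariant matrices. Robust multiuser detectors were studied in [8], and the Fisher information of Gaussian-smoothed noise appears in regression with random designs [9], [10]. None of these results bounds the best signature matrix from above.

Our main contribution is a set of upper bounds that hold for every signature matrix and every product input distribution. Call a load *interference-free* if the large-system capacity per user at that load equals the capacity of a lone user. For densities with finite entropy and third moment, we prove the following.

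- Among noises with finite Fisher information, only the Gaussian has a positive interference-free load (Theorem 2).
- For symmetric non-Gaussian noise with finite Fisher information, the loss of the best signatures is determined up to a factor $1+o(1)$ whenever $1\ll n\ll m$ (Theorem 1). At light load, design reduces the loss of random signatures sixfold in logistic noise and gains nothing to leading order in Laplace noise.
- For infinite Fisher information, a positive interference-free load exists if an explicit index $\theta$ exceeds 1, and does not exist if $\theta<1$ (Theorem 4). The existence part is deduced from [6].

The proofs use several known ideas. Replacing one observation at a time is Lindeberg's method; see [11] for CDMA and [12] for universality in terms of Fisher information. That revealing some inputs decouples the others is the pinning idea of [13]. We also use Marton's coupling [14]. Gaussian approximation of the posterior of one measurement is central to [5] for random matrices, whereas here it is derived from near-optimality of the matrix. Weak-signal expansions of mutual information for smooth noise are classical [15], but we need an estimate that assumes no smoothness beyond finite Fisher information.

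Section 2 contains the preliminaries. Section 3 is the main part of the paper and treats finite Fisher information. Section 4 gives a family of upper bounds for general noise, and Section 5 derives the threshold from it. Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Binary CDMA channels

Information is measured in nats. The channel is
$$Y=S+N,\qquad S=\tfrac1{\sqrt m}AX, \tag{1}$$
where $A=(a_{ji})\in\{\pm1\}^{m\times n}$, the inputs $X_i\in\{\pm1\}$ are independent with means $\mu_i$, and the $N_j$ are *i.i.d.* with density $f$. **Throughout, $f$ has finite differential entropy and a finite third absolute moment.**

A *system* is a matrix together with an input distribution, and $C(m,n,f)$ is the maximum of $I(X;Y)$ over all systems. We write $\overline c(\beta)$ and $\underline c(\beta)$ for the upper and lower limits of $C(m,n,f)/n$ as $m\to\infty$ with $n/m\to\beta$. The subscript $-i$ omits coordinate $i$.

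In a system with $\ell$ users, let $I(\mathcal U)$ be the mutual information when only the users in $\mathcal U\subseteq[\ell]$ transmit. The chain rule and independence give
$$I(\mathcal U\cup\mathcal V)\le I(\mathcal U)+I(\mathcal V). \tag{2}$$
Order the users uniformly at random, let $\mathcal U_k$ be the first $k$, and put $d_k=\mathbb E[I(\mathcal U_k)-I(\mathcal U_{k-1})]$. This is the mean of $I(X_i;Y)$ for a random user with $k-1$ random interferers, so it is nonincreasing in $k$. Hence $C(m,n,f)/n$ is nonincreasing in $n$. Moreover, when only $\mathcal U_n$ transmits and $n<\ell$,
$$\mathbb E\,\frac1n\sum_{i\in\mathcal U_n}I(X_i;X_{-i}\mid Y)=d_1-d_n\le\frac{\ell d_1-I([\ell])}{\ell-n}. \tag{3}$$
With $\hat X_i=\mathbb E[X_i\mid Y]$ and $t_i=\mathbb E[X_i\mid Y,X_{-i}]$, Pinsker's inequality gives
$$\mathbb E(t_i-\hat X_i)^2\le 2I(X_i;X_{-i}\mid Y). \tag{4}$$

### 2.2. Functionals of the noise

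In scalar formulas, $N$ has density $f$ and $Z$ is an independent standard Gaussian. Let $N_v=N+\sqrt vZ$ have density $f_v$, score $\psi_v=-f_v'/f_v$ and Fisher information $J(v)$. As $v\downarrow0$, $J(v)$ increases to the Fisher information $J\in(0,\infty]$ of $f$. By de Bruijn's identity,
$$\Phi(v):=h(N_v)-h(N)=\frac12\int_0^vJ(u)\,du. \tag{5}$$
For an independent signal $S$ of finite variance, the information lost by smoothing the noise is
$$e_v(S):=I(S;S+N)-I(S;S+N_v)=\Phi(v)-I(Z;\sqrt vZ+S+N)\ge0. \tag{6}$$

It is known that $K(v):=-J'(v)=\mathbb E\,\psi_v'(N_v)^2$ [16], and that $J(v)$ is convex [17]. When $J<\infty$, we define
$$\omega(v)=J-J(v),\qquad \rho(v)=v\,\omega(v),\qquad \delta(v)=\tfrac12\ln(1+Jv)-\Phi(v). \tag{7}$$
Then $\omega$ is increasing and concave, $\omega(0+)=0$, and $K(v)\le\omega(v)/v$. Both sides of the last inequality increase to the same limit $K\le\infty$ as $v\downarrow0$. The function $\delta$ compares $f$ with Gaussian noise of the same Fisher information.

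**Lemma 1:** If $J<\infty$, then $K\ge J^2$, with equality only for Gaussian noise. If $K>J^2$, then for each fixed $x\in(0,1]$, as $v\to0$,
$$\delta(xv)\asymp\rho(v),\qquad v^2=O(\rho(v)),\qquad \delta'(v)=O(\omega(v)). \tag{8}$$

The proof is given in Appendix A.

### 2.3. A lone user and random signatures

Let $B(s)=I(X_1;\sqrt sX_1+Z)$ for a uniform sign $X_1$, and let $B(\infty)=\ln2$. The function $B$ is concave. For $J<\infty$, the minimum mean-square error of this channel at $s=J$ is
$$\mathcal E=2B'(J)=1-\mathbb E\tanh^2(J+\sqrt JZ)\in(0,1).$$

Write $t_i=\tanh(\operatorname{artanh}\mu_i+\lambda_i)$, where $\lambda_i$ is half the log-likelihood ratio of user $i$ when the other inputs are known. If $J<\infty$, then $\sqrt f$ is differentiable in $L^2$. With $\psi=-f'/f$, local asymptotic normality [18, Theorem 7.2] gives, as $m\to\infty$ and uniformly in the signature,
$$\lambda_i=JX_i+\frac1{\sqrt m}\sum_ja_{ji}\psi(N_j)+o_P(1). \tag{9}$$
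This remains true if some chips have Gaussian noise of variance $1/J$, with score $Jx$. Indeed, the cited theorem applies separately to each of the at most four groups of chips with a common sign and noise law.

By (9), the information of a lone user approaches that of the Gaussian channel at $s=J$, uniformly in $\mu_i$. The latter is continuous in $\mu_i$ and is maximal only at $\mu_i=0$. Hence $C(m,1,f)\to B(J)$, and by (2),
$$I([\ell])\ge\ell\,(B(J)-o(1))\quad\Longrightarrow\quad\frac1\ell\sum_i|\mu_i|\to0. \tag{10}$$
The limit $C(m,1,f)\to B(J)$ also holds for $J=\infty$, by comparison with $f_v$. Thus $\overline c(\beta)\le B(J)$ always, and a load is interference-free when $\underline c(\beta)=B(J)$.

For uniform inputs and independent uniform signs $a_{ji}$, Theorem 1 of [6] states that as $n/m\to\beta$,
$$\frac1n\mathbb E_AI(X;Y)\to c_r(\beta):=\inf_{0\le x\le1}\ \sup_{s\ge0}\Big[B(s)-\frac{sx}2+\frac{\Phi(\beta x)}\beta\Big]. \tag{11}$$
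That theorem is stated for noise with a Gaussian component. It extends to $f$ because replacing $N$ by $N_v$ changes each side by at most $\Phi(v)/\beta$ in the limit. In particular, $\underline c(\beta)\ge c_r(\beta)$.

## 3. Bounds for Noise with Finite Fisher Information

In this section $J<\infty$. The letter $\kappa$ denotes absolute constants and $\kappa_f$ denotes constants depending only on $f$. Their values may change from line to line.

### 3.1. Comparison with Gaussian noise

For a signal $\xi$ independent of $N$, put $D(\xi)=\frac J2\operatorname{Var}\xi-I(\xi;\xi+N)$.

**Lemma 2:** Let $f$ be symmetric, let $\xi,\xi'\in L^8$, and put $r=1+\|\xi\|_8+\|\xi'\|_8$. For every $\beta>0$,
$$|D(\sqrt\beta\,\xi)-D(\sqrt\beta\,\xi')|\le\kappa\,\rho(\beta)\,r^4\,\|\xi-\xi'\|_8^{1/3}. \tag{12}$$

The proof is given in Appendix B.

Let $I_f(\mathcal U)$ and $I_G(\mathcal U)$ denote $I(\mathcal U)$ under the noise $f$ and under Gaussian noise of variance $1/J$, respectively. Note that $I_G(\mathcal U)\le|\mathcal U|B(J)$.

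**Proposition 1:** Let $f$ be symmetric and non-Gaussian.

(a) For every system and every $\mathcal U$ with $|\mathcal U|\le m$,
$$|I_G(\mathcal U)-I_f(\mathcal U)|\le\kappa_f\,|\mathcal U|\,\omega(|\mathcal U|/m).$$

(b) Consider systems with $\ell\to\infty$ users such that $\ell/m\to0$ and $I_G([\ell])\ge\ell B(J)-o(\ell)$. Let $\mathcal U$ be a uniformly random set of $n$ users, where $n/\ell\to p\in(0,1)$. Then
$$\mathbb E[I_G(\mathcal U)-I_f(\mathcal U)]=(1+o(1))\,m\,\delta(\mathcal En/m).$$

The proof is given in Appendix C. Its main point is that in every nearly optimal system, the signal on a typical chip is approximately Gaussian with variance $\mathcal En/m$ given the other chips. Each chip therefore loses about $\delta(\mathcal En/m)$, whatever the signatures are.

### 3.2. Symmetric noise

**Theorem 1 (Matching lower and upper bounds):** Let $f$ be symmetric and non-Gaussian with $J<\infty$. If $n\to\infty$ and $n/m\to0$, then
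$$C(m,n,f)=nB(J)-(1+o(1))\,m\,\delta(\mathcal En/m). \tag{13}$$
Consequently, both $\underline c(\beta)$ and $\overline c(\beta)$ equal $B(J)-(1+o(1))\,\delta(\mathcal E\beta)/\beta$ as $\beta\to0$.

**Proof:** Put $\beta=n/m$.

*Lower bound.* Let $q\in[2n,4n)$ be a power of two. Take $2n$ columns of a Hadamard matrix of order $q$, and repeat the rows cyclically to obtain a matrix $A$ with $m$ rows. Use uniform inputs. Only the last, incomplete cycle contributes to the off-diagonal entries of $R=A^TA/m$. Its Gram matrix has operator norm at most $q$, so
$$\sum_{k\ne i}R_{ik}^2\le(q/m)^2\le16\beta^2.$$

In Gaussian noise, the matched filter of user $i$ outputs $X_i+W_i+Z/\sqrt J$, where the interference $W_i$ is independent of $(X_i,Z)$ and has variance at most $16\beta^2$. Its information about $X_i$ is at least
$$h(X_i+Z/\sqrt J)-h(W_i+Z/\sqrt J)\ge B(J)-8J\beta^2.$$
Since $I(X;Y)\ge\sum_iI(X_i;Y)$, we have $I_G(\mathcal U)\ge|\mathcal U|(B(J)-8J\beta^2)$ for every $\mathcal U$. By Proposition 1(b) with $\ell=2n$, some set of $n$ columns attains the right side of (13) up to an error $8Jm\beta^3$. This error is $o(m\delta(\mathcal E\beta))$ by (8).

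*Upper bound.* Take an optimal system with $n$ users. The lower bound and Proposition 1(a) give $I_G([n])\ge nB(J)-o(n)$. Fix $p\in(0,1)$, and let $\mathcal U$ be a random set of $\lfloor pn\rfloor$ users. Apply (2), then part (b) to $\mathcal U$ and part (a) to its complement:
$$C(m,n,f)\le nB(J)-(1+o(1))\,m\,\delta(\mathcal E\lfloor pn\rfloor/m)+\kappa_f(n-\lfloor pn\rfloor)\,\omega(\beta).$$
By (8), the right side is at most
$$nB(J)-\big(1-\kappa_f(1-p)-o(1)\big)\,m\,\delta(\mathcal E\beta).$$
Letting $p\to1$ proves (13). Since (13) holds along every admissible sequence, the last assertion follows by a diagonal argument. ∎

**Corollary 1 (The gain of design over random signatures):** Under the assumptions of Theorem 1 on $f$,
$$\lim_{\beta\to0}\frac{B(J)-\overline c(\beta)}{B(J)-c_r(\beta)}=1-\frac{J^2}K,$$
and the same holds for $\underline c$. If $K<\infty$, the total loss in (13) is $(1+o(1))\,\mathcal E^2(K-J^2)\,n^2/(4m)$.

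**Proof:** Put $\Delta(v)=\frac12\int_0^v\omega$. By (11),
$$c_r(\beta)=\inf_x\big[F(x)-\Delta(\beta x)/\beta\big],\qquad F(x)=\sup_s\big[B(s)-(s-J)x/2\big].$$
The function $F$ is lower semicontinuous and attains its minimum $B(J)$ only at $x=\mathcal E$. The subtracted term tends to zero uniformly, so the minimizers tend to $\mathcal E$. That term is also $\omega(\beta)$-Lipschitz in $x$ and has order $\omega(\beta)$ at $x=\mathcal E$. Hence $B(J)-c_r(\beta)\sim\Delta(\mathcal E\beta)/\beta$. Finally, $\delta(v)=\Delta(v)-J^2v^2/4+O(v^3)$ and $\Delta(v)/v^2\to K/4$. ∎

**Example 1 (Logistic noise):** Here $\psi(x)=\tanh(x/2)$, $\psi'=(1-\psi^2)/2$, and $\psi(N)$ is uniform on $[-1,1]$, so $J=1/3$. Since $\psi_v'(N_v)=\mathbb E[\psi'(N)\mid N_v]-\operatorname{Var}(\psi(N)\mid N_v)$, bounded convergence gives $K=\mathbb E\psi'(N)^2=2/15$. To leading order, the best signatures lose $\mathcal E^2\beta/180$ per user, and random signatures lose $\mathcal E^2\beta/30$.

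**Example 2 (Laplace noise):** For $f(x)=e^{-|x|}/2$ we have $J=1$. With $Q$ the Gaussian tail function,
$$\omega(v)=\mathbb E\operatorname{Var}(\operatorname{sgn}N\mid N_v)\sim\frac{\sqrt v}2\int4Q(u)(1-Q(u))\,du=2\sqrt{v/\pi}.$$
Thus $K=\infty$. The best signatures and random signatures both lose $(1+o(1))\frac2{3\sqrt\pi}\mathcal E^{3/2}\sqrt\beta$ per user.

**Remark 1 (A state known to the receiver):** Suppose that each chip also reveals an *i.i.d.* state $U$, and that given $U$ the noise has a symmetric density satisfying our assumptions. Define $J,\Phi,\omega,\rho,D$ and $K$ by averaging over $U$, and define $\delta$ by (7). If $J<\infty$, $K>J^2$ and (9) holds with the conditional score, then Theorem 1 holds for this channel. Indeed, its proof and that of Proposition 1 use the noise law only through (8), (9), (12) and the stated properties of $\omega$. These properties and (12) survive averaging, because $\kappa$ is absolute. Appendix A derives (8) from them and $K>J^2$ alone.

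### 3.3. Noise without symmetry

**Theorem 2 (A characterization of Gaussian noise):** If $J<\infty$ and $f$ is not Gaussian, then $\overline c(\beta)<B(J)$ for every $\beta>0$.

**Proof:** Suppose that a sequence of systems with $\ell/m\to\beta$ has $I([\ell])\ge\ell B(J)-o(\ell)$. By (10), the input $X$ can be coupled coordinatewise to a uniform input $X^\circ$ with $H(X-X^\circ)=o(\ell)$. The two output entropies differ by at most $H(X-X^\circ)$, so we may assume that the inputs are uniform.

By (3) and (4), we can keep $n=\lfloor\ell/2\rfloor$ users so that $t_i-\hat X_i\to0$ in probability for a random user $i$. The variables $\lambda_i$ are tight by (9). Hence $\lambda_i$ is within $o_P(1)$ of $\operatorname{artanh}\hat X_i$, which is a function of $Y$.

Now give the receiver a second output $Y^*=S-N^*$, where $N^*$ is an independent copy of $N$. The pair $(X,Y^*)$ has the law of $(-X,-Y)$, so the corresponding $\lambda_i^*$ is within $o_P(1)$ of a function of $Y^*$. By (9), the pair $(X_i,\lambda_i+\lambda_i^*)$ converges in law to $(X_1,2JX_1+\sqrt{2J}Z)$. Lower semicontinuity of mutual information gives
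$$I(X;Y,Y^*)\ge\sum_iI(X_i;Y,Y^*)\ge nB(2J)-o(n). \tag{14}$$

On each chip, the two outputs are equivalent to $S_j+M_j$ and $U_j$, where $M=(N-N^*)/2$ and $U=N+N^*$. Given $U=u$, the density of $M$ is proportional to $f(u/2+x)f(u/2-x)$, which is symmetric. Its Fisher information $J_U$ has mean $\mathbb E(\psi(N)-\psi(N^*))^2=2J$. By Lemma 1,
$$\mathbb EK_U\ge\mathbb EJ_U^2\ge(2J)^2.$$
Equality throughout would make $M$ conditionally Gaussian with mean zero and constant variance. Then $N-N^*$ would be Gaussian, and so would $N$ by Cramér's decomposition theorem. Hence $\mathbb EK_U>(2J)^2$.

The expansion (9) for the two-output channel is the sum of the expansions for its two outputs. Remark 1 therefore applies. The large-system capacity per user of this channel is below $B(2J)$ at all small loads, and so by monotonicity at load $\beta/2$. This contradicts (14). ∎

## 4. A Family of Upper Bounds for the Sum Channel Capacity

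From now on, $J$ may be infinite and $f$ need not be symmetric.

**Theorem 3:** For all $\beta>0$ and $v>0$,
$$\overline c(\beta)\le B(J(v))+\frac{\Phi(v)+\Phi(\beta)-\Phi(\beta+v)}\beta. \tag{15}$$

**Proof:** Obtain $Y'$ by adding independent Gaussian noise of variance $v$ to each chip of $Y$. By Section 2.3, $I(X;Y')\le n(B(J(v))+o(1))$. The pairs $(Y_j,Y_j')$ are independent given $X$, so
$$I(X;Y)-I(X;Y')=I(X;Y\mid Y')\le\sum_jI(S_j;Y_j\mid Y_j')=\sum_je_v(S_j).$$
Each $S_j-\mathbb ES_j$ is a sum of independent terms bounded by $2/\sqrt m$, with variance at most $n/m$. Along any sequence of systems and chips, a subsequence therefore converges in law to a centered Gaussian of variance at most $\beta$. Lower semicontinuity and data processing give
$$\liminf I(Z;\sqrt vZ+S_j+N)\ge\Phi(\beta+v)-\Phi(\beta).$$
Substituting into (6) proves (15). ∎

**Remark 2:** The right side of (15) tends to $B(J)\le\ln2$ as $v\to0$. It tends to $\Phi(\beta)/\beta$ as $v\to\infty$, because $J(v)\le1/v$. The two ends of the family thus imply the bound $\min\{\ln2,\Phi(\beta)/\beta\}$ of [1, Theorem 6], with no assumption on the optimal inputs. When $J=\infty$, that bound equals $\ln2$ at all small loads. The next section uses the intermediate values of $v$.

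## 5. Asymptotic Analysis for Infinite Fisher Information

Define the index
$$\theta=\liminf_{v\to0}\frac{\Phi(v)}{v\ln(1/v)}\in[0,\infty].$$
It is zero when $J<\infty$.

**Theorem 4 (The threshold for one bit per user):**

(a) If $\Phi(v)\ge v\ln(1/v)-O(v)$ as $v\to0$, and in particular if $\theta>1$, then $\underline c(\beta)=\ln2$ for all sufficiently small $\beta>0$.

(b) If $\theta<1$, then $\overline c(\beta)<\ln2$ for every $\beta>0$.

(c) If $\theta<1$ and the lower limit defining $\theta$ is a limit, then both $\ln2-\overline c(\beta)$ and $\ln2-\underline c(\beta)$ equal $\beta^{\theta/(1-\theta)+o(1)}$ as $\beta\to0$.

**Proof:** The binary entropy of $p$ lies between $2\ln2\cdot\min(p,1-p)$ and $2\sqrt{p(1-p)}$. Hence
$$2\ln2\cdot Q(\sqrt s)\le\ln2-B(s)\le e^{-s/2}. \tag{16}$$

Suppose that $\Phi(v)\ge tv\ln(1/v)-bv$ for small $v$, where $0\le t\le1$. Choose $s=2\ln(1/x)$ in (11), letting $s\to\infty$ when $x=0$. For small $\beta$ we get
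$$\ln2-\underline c(\beta)\le\sup_{0<x\le1}x\Big[1+b-t\ln\frac1\beta+(1-t)\ln\frac1x\Big].$$
For $t=1$, the supremum is zero once $\beta\le e^{-1-b}$, which proves (a). For $t<1$, it is $O(\beta^{t/(1-t)})$. Letting $t\uparrow\theta$, or taking $t=0$ if $\theta=0$, gives the upper estimate on the loss in (c).

For the converse, fix $t\in(\theta,1)$. There are arbitrarily small $v$ with $\Phi(v)\le tv\ln(1/v)$. For these, $J(v)\le2\Phi(v)/v\le2t\ln(1/v)$. By (15) and (16),
$$\ln2-\overline c(\beta)\ge\ln2-B(J(v))-\frac{\Phi(v)}\beta\ge v^{t+o(1)}-\frac{v\ln(1/v)}\beta, \tag{17}$$
where $o(1)$ refers to $v\to0$. For fixed $\beta$, this is positive when $v$ is small, which proves (b).

In case (c), (17) holds for all small $v$. Take $t'\in(t,1)$ and $v=\beta^{1/(1-t')}$. Then $v/\beta=v^{t'}$, and the right side of (17) is $\beta^{t/(1-t')+o(1)}$. Letting $t,t'\downarrow\theta$ completes the proof. ∎

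**Corollary 2 (Classification):** Suppose that $\theta\ne1$. A positive interference-free load exists if and only if the noise is Gaussian or $\theta>1$.

**Proof:** Paley's construction gives Hadamard matrices of orders $m'\le m$ with $m'/m\to1$. Padding them with arbitrary rows shows that every $\beta<1$ is interference-free in Gaussian noise. The other cases follow from Theorems 2 and 4. ∎

**Example 3 (Uniform noise):** The two jumps of the density give $J(v)\asymp v^{-1/2}$, so $\theta=\infty$. Uniform noise of any amplitude allows one bit per user at small positive loads.

**Example 4 (Triangular noise):** Let $f(x)=(a-|x|)_+/a^2$. With $\sigma=\sqrt v$ and $g(u)=\mathbb E(u+Z)_+$,
$$f_v(x)=\frac\sigma{a^2}\Big[g\Big(\frac{x+a}\sigma\Big)-2g\Big(\frac x\sigma\Big)+g\Big(\frac{x-a}\sigma\Big)\Big].$$
The interval $|x|\le a/2$ contributes $O(1)$ to $J(v)$. For $x\le-a/2$, the last two terms change $f_v$ and $f_v'$ by relative amounts that are exponentially small in $1/v$. This holds uniformly in $x$, because $g$ and $g'$ are log-concave. By symmetry,
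$$J(v)=\frac2{a^2}\int_{-\infty}^{a/(2\sigma)}\frac{g'(u)^2}{g(u)}\,du+O(1)=\frac1{a^2}\ln\frac1v+O(1).$$
Hence $\Phi(v)=\frac1{2a^2}v\ln(1/v)+O(v)$. By Theorem 4, one bit per user is attainable at some positive load **if and only if $a\le1/\sqrt2$**. For larger $a$, a lone user still attains one bit in the limit, but the best signatures lose $\beta^{1/(2a^2-1)+o(1)}$ per user as $\beta\to0$.

## 6. Conclusion

In this paper, we have bounded the sum capacity of binary CDMA at light load over all signature matrices and all independent inputs. For densities with finite entropy and third moment, and apart from the boundary case $\theta=1$, interference can be removed at a positive load exactly when the noise is Gaussian or $\theta>1$. For symmetric non-Gaussian noise with finite Fisher information, the best design removes the fraction $J^2/K$ of the light-load loss of random signatures, and no more.

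Three questions remain for future work. For asymmetric noise with finite Fisher information, we have proved that the loss is positive but have not found its size. At $\theta=1$ we have only the sufficient condition of Theorem 4(a). Finally, we have not determined the exact capacity at a fixed load at which the loss is positive.

## Appendix A

**Proof of Lemma 1:** Since $J(v)=\mathbb E\psi_v'(N_v)$, we have $K(v)-J(v)^2=\operatorname{Var}\psi_v'(N_v)\ge0$. Thus $K\ge J^2$.

If $K=J^2$, then $\int f_v\,((\ln f_v)''+J)^2\to0$. Finite Fisher information makes $f$ bounded and continuous, so $f_v\to f$ locally uniformly. Hence $(\ln f)''=-J$ in the sense of distributions on each component of $\{f>0\}$. The exponential of a quadratic cannot vanish at a finite endpoint. The component is therefore $\mathbb R$, and $f$ is Gaussian.

For (8), note that
$$\delta'(v)=\frac12\Big(\omega(v)-\frac{J^2v}{1+Jv}\Big).$$
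If $\omega(v)/v\to K>J^2$, then $\delta'(v)\asymp\omega(v)$ and $v=O(\omega(v))$. Concavity and monotonicity give $\frac12x^2\rho(v)\le\int_0^{xv}\omega\le\rho(v)$, which completes the proof. ∎

## Appendix B

**Proof of Lemma 2:** Unmarked norms are $L^8$ norms. Let $D_v$ be the functional $D$ for the noise $N_v$. We first show that
$$|D_v(\xi)-D_v(\xi')|\le\kappa K(v)\,(\|\xi\|+\|\xi'\|)^3\,\|\xi-\xi'\|. \tag{B1}$$

*Step 1: a fourth derivative.* For $\xi,\zeta\in L^8$ independent of $N_v$, let $p$ be the density of $W=\xi+t\zeta+N_v$, and put $H(t)=h(W)$. For $k,l\le4$, define
$$w_{kl}(y)=\mathbb E\Big[(-\zeta)^k\,\frac{f_v^{(l)}}{f_v}(N_v)\ \Big|\ W=y\Big].$$
Then $p_k:=\partial_t^kp=pw_{kk}$ and $\partial_y(pw_{kl})=pw_{k,l+1}$.

The derivatives of $f_v$ are bounded. Each $(f_v^{(l)}/f_v)(N_v)$ has all moments, being a conditional expectation of a polynomial in $Z$. Also $\ln p(W)\in L^2$, locally uniformly in $t$, because $p$ is bounded and $W$ has finite variance. By Hölder's inequality, all integrands below have $L^1$ norms that are locally bounded in $t$. This justifies the differentiations and integrations by parts.

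Differentiating $p\ln p$ four times gives
$$-H''''=\int\Big[p_4\ln p+\frac{4p_1p_3+3p_2^2}p-\frac{6p_1^2p_2}{p^2}+\frac{2p_1^4}{p^3}\Big].$$
Integrate the term $p_4\ln p$ by parts twice, and the term $p_1p_3/p$ once:
$$-H''''=\mathbb E\big[w_{42}(w_{02}-w_{01}^2)-4w_{32}(w_{12}-w_{11}w_{01})+3w_{22}^2-6w_{11}^2w_{22}+2w_{11}^4\big].$$
Under the law of $N_v$, the identity $\mathbb E\psi_v^4=3\mathbb E\psi_v^2\psi_v'$ gives $\|\psi_v\|_4^2\le3\sqrt{K(v)}$. Since $f_v''/f_v=\psi_v^2-\psi_v'$, also $\|f_v''/f_v\|_2\le4\sqrt{K(v)}$. Jensen's inequality and independence then yield
$$\|w_{k1}\|_4^2\le3\sqrt{K(v)}\,\|\zeta\|^{2k}\quad(k\le1),\qquad\|w_{k2}\|_2\le4\sqrt{K(v)}\,\|\zeta\|^k\quad(k\le4).$$
Therefore
$$|H''''|\le\kappa K(v)\|\zeta\|^4. \tag{B2}$$

*Step 2: proof of (B1).* When $\xi=0$,
$$-H''(0)=\mathbb E\zeta^2\int f_v''\ln f_v+(\mathbb E\zeta)^2J(v)=-J(v)\operatorname{Var}\zeta.$$
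In this case $H$ is also even, by the symmetry of $f$. Thus $t\mapsto D_v(t\zeta)$ and its first three derivatives vanish at zero, and (B2) gives $|D_v(\zeta)|\le\kappa K(v)\|\zeta\|^4$.

For $\xi\ne\xi'$, put $b=\|\xi\|+\|\xi'\|$, $\zeta=b(\xi'-\xi)/\|\xi'-\xi\|$ and $q(t)=D_v(\xi+t\zeta)$. On $[0,1]$, both $|q|$ and $|q''''|$ are at most $\kappa K(v)b^4$. The Landau–Kolmogorov inequality $\sup|q'|\le\kappa(\sup|q|+\sup|q''''|)$ gives the same bound for $|q'|$. Integrating up to $t=\|\xi'-\xi\|/b\le1$ proves (B1).

*Step 3: removing the smoothing.* Let $S=\sqrt\beta\,\xi$ and $v=\eta\beta$, where $0<\eta\le1$. By definition,
$$D(S)=D_v(S)+\tfrac12\omega(v)\operatorname{Var}S-e_v(S). \tag{B3}$$
Take $N_\beta$ independent of $Z$. By data processing,
$$I(Z;\sqrt vZ+S+N)\ge I(Z;\sqrt vZ+S+N_\beta)=\tfrac12vJ(\beta)-D_\beta(S+\sqrt vZ)+D_\beta(S).$$
Combine this with (6), (B1), $\Phi(v)\le Jv/2$ and $K(\beta)\le\omega(\beta)/\beta$. We obtain
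$$0\le e_v(S)\le\kappa\sqrt\eta\,\rho(\beta)\,r^3,$$
and the same bound holds for $\sqrt\beta\,\xi'$.

Put $d=\|\xi-\xi'\|$. We have $K(v)\le\omega(\beta)/(\eta\beta)$ and $|\operatorname{Var}\xi-\operatorname{Var}\xi'|\le rd$. Hence (B1) and (B3) give
$$|D(\sqrt\beta\,\xi)-D(\sqrt\beta\,\xi')|\le\kappa\,\rho(\beta)\,r^3\,(\sqrt\eta+d/\eta).$$
Choosing $\eta=\min(1,d^{2/3})$ and using $d\le r$ proves (12). ∎

## Appendix C

**Proof of Proposition 1:** Let
$$\Gamma(\xi)=I(\xi;\xi+Z/\sqrt J)-I(\xi;\xi+N).$$
This functional depends only on the law of $\xi$, is translation invariant, and satisfies $\Gamma(\sqrt vZ)=\delta(v)$. It is the difference of the functionals $D$ of the two noises. The function $\rho$ of the Gaussian noise is at most $J^2\beta^2\le\kappa_f\rho(\beta)$ for $\beta\le1$. For such $\beta$, Lemma 2 gives
$$|\Gamma(\sqrt\beta\,\xi)-\Gamma(\sqrt\beta\,\xi')|\le\kappa_f\,\rho(\beta)\,r^4\,\|\xi-\xi'\|_8^{1/3}. \tag{C1}$$

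For $T\subseteq[m]$, let $I_T(\mathcal U)$ be the information when the chips in $T$ have noise $f$ and the others have the Gaussian noise. Put $n=|\mathcal U|$, $\beta=n/m$ and
$$\xi_j=\frac1{\sqrt n}\sum_{i\in\mathcal U}a_{ji}(X_i-\mu_i).$$
By Hoeffding's inequality, each moment of $\xi_j$ is bounded uniformly over all systems. Let $\nu_j$ be the conditional law of $\xi_j$ given $Y_{-j}$, and let $\Gamma_j=\Gamma(\sqrt\beta\,\xi)$ for $\xi\sim\nu_j$. The chain rule gives
$$I_{T\setminus\{j\}}(\mathcal U)-I_{T\cup\{j\}}(\mathcal U)=\mathbb E\Gamma_j. \tag{C2}$$
By (C1) with $\xi'=0$, we have $\mathbb E|\Gamma_j|\le\kappa_f\rho(\beta)$. Changing the chips one at a time yields
$$|I_T(\mathcal U)-I_G(\mathcal U)|\le\kappa_f\,n\,\omega(\beta)\qquad\text{for every }T. \tag{C3}$$
This proves (a).

For (b), let $T$ contain each chip independently with probability $t$. Differentiating $\mathbb EI_T(\mathcal U)$ in $t$ and using (C2) gives
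$$I_G(\mathcal U)-I_f(\mathcal U)=\int_0^1\sum_j\mathbb E\Gamma_j\,dt.$$
By (8), it suffices to prove that for every deterministic sequence of sets $T$,
$$\mathbb E\Gamma_j=\delta(\mathcal E\beta)+o(\rho(\beta)). \tag{C4}$$
Here and below, expectations and probabilities include the random set $\mathcal U$ and a uniformly random chip $j$.

*Step 1: the spectrum.* Let $R=A^TA/m$, an $\ell\times\ell$ matrix with unit diagonal. Fix $L$ with $\ln(1+JL)/L\le J\mathcal E/2$. Write $R=R_0+R_1$, where $R_1$ is the spectral part with eigenvalues above $L$, and put $\tau=\operatorname{tr}R_1/\ell$.

The Gaussian channel is equivalent to two conditionally independent channels with matrices $(JR_0)^{1/2}$ and $(JR_1)^{1/2}$ and standard noise. Bound the first by (2) and concavity of $B$, and the second by the Gaussian-input bound:
$$I_G([\ell])\le\ell B(J-J\tau)+\tfrac12\ln\det(\mathrm{Id}+JR_1)\le\ell\Big(B(J)-\frac{J\mathcal E\tau}2+\frac{J\mathcal E\tau}4\Big).$$
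The hypothesis forces $\tau\to0$. In particular,
$$\sum_{i,k}R_{ik}^2\le L\ell+(\tau\ell)^2=o(\ell^2). \tag{C5}$$

*Step 2: the posterior of the inputs.* By (C3), the channel indexed by $T$ has $d_1\le B(J)+o(1)$ and $I_T([\ell])\ge\ell B(J)-o(\ell)$. Since $p<1$, (3) gives
$$\mathbb E\sum_{i\in\mathcal U}I(X_i;X_{-i}\mid Y)=o(n). \tag{C6}$$

For two random users $i\ne k$, the numbers $\mu_i,\mu_k$ and $R_{ik}$ tend to zero in probability, by (10) for Gaussian noise and (C5). The noise sums in (9) for these users are independent of the inputs and have covariance $JR_{ik}$. By the central limit theorem, $(t_i^2,t_k^2)$ converges in law to two independent copies of $\tanh^2(J+\sqrt JZ)$. Hence $n^{-1}\sum_{i\in\mathcal U}t_i^2\to1-\mathcal E$ in $L^2$. By (4) and (C6),
$$V:=\frac1n\sum_{i\in\mathcal U}(1-\hat X_i^2)\to\mathcal E\quad\text{in probability}. \tag{C7}$$

*Step 3: the posterior of one chip.* The mean relative entropy of the posterior of $X$ with respect to the product of its marginals is $\mathbb E\sum_iI(X_i;X_{<i}\mid Y)$, which is $o(n)$ by (C6). Marton's inequality [14] states that a law at relative entropy $\mathcal D$ from a product law on $n$ coordinates can be coupled to it with mean Hamming distance at most $\sqrt{n\mathcal D/2}$. We can therefore construct $X'\in\{\pm1\}^{\mathcal U}$ whose coordinates are independent with means $\hat X_i$ given $Y$, such that $\mathbb E|X-X'|^2=o(n)$.

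Extend these vectors by zero outside $\mathcal U$. The second-moment matrices of $X-\hat X$ and $X'-\hat X$ are both at most the identity. Define $\xi_j'$ from $X'$ as $\xi_j$ was defined from $X$. Then
$$\mathbb E(\xi_j-\xi_j')^2=\frac1n\mathbb E(X-X')^TR(X-X')\le\frac{L\,\mathbb E|X-X'|^2+4\operatorname{tr}R_1}n\to0.$$

Let $b_j=\mathbb E[\xi_j\mid Y]$. Given $Y$, the variable $\xi_j'-b_j$ is a sum of independent centered terms bounded by $2/\sqrt n$, with total variance $V$. By (C7) and the central limit theorem, the Prokhorov distance between the law of $\xi_j$ given $Y$ and $\mathcal N(b_j,\mathcal E)$ tends to zero in probability.

*Step 4: removing the chip.* The mean relative entropy of the law of $\xi_j$ given $Y$ with respect to $\nu_j$ is
$$I(\xi_j;Y_j\mid Y_{-j})\le I(\xi_j;Y_j)\le J\beta/2+\kappa_f\rho(\beta)\to0,$$
where the second inequality follows from Lemma 2. By Pinsker's inequality and Step 3, the Prokhorov distance between $\nu_j$ and $\mathcal N(b_j,\mathcal E)$ also tends to zero in probability.

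Conditionally on $(\mathcal U,j,Y)$, we can thus couple $\xi\sim\nu_j$ and $\zeta\sim\mathcal N(b_j,\mathcal E)$ so that $\xi-\zeta\to0$ in probability. Unconditionally, both variables have bounded sixteenth moments, so $\mathbb E|\xi-\zeta|^8\to0$. Apply (C1) conditionally, and then the Cauchy–Schwarz inequality. Since $\Gamma(\sqrt\beta\,\zeta)=\delta(\mathcal E\beta)$ for the conditional law of $\zeta$, we obtain (C4). ∎
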